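# A Bregman Proximal Gradient Method with Algebraic Extrapolation: Optimal Logarithmic Complexity for Semialgebraic Nonconvex Nonsmooth Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth nonconvex finite sum plus a nonsmooth regularizer, with no global Lipschitz bound on the gradient. Wang, Liu, Cui and Han proved that their extrapolated method BPSGE reaches an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations in expectation, if the regularizer is weakly convex and the iterates are bounded. We show that a different extrapolation rule needs only $\mathcal O(\log(1/\varepsilon))$ Bregman proximal gradient steps when the data are semialgebraic and the smooth part and kernel are $C^3$. The rule fits an algebraic curve to past iterates and bisects along it. The bound holds in the worst case and needs neither weak convexity nor bounded iterates. Its constant depends on the dimension and on the number and degrees of the defining polynomials, but on no Kurdyka–Łojasiewicz constant. On the same class, BPSGE can need $\Omega(\varepsilon^{-2})$ iterations, and every randomized method needs $\Omega(\log(1/\varepsilon))$.

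## 1 Introduction

The problem treated here is

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

where $f$ is smooth, $h$ is extended-valued, and either may be nonconvex. We ask how many Bregman proximal gradient steps it takes to find $x$ with $\operatorname{dist}(0,\partial\Phi(x))\le\varepsilon$.

**Bregman type methods.** Bolte et al. (2018) analyzed the Bregman proximal gradient step for (1). Wang et al. (2024) combined it with variance reduction and linear extrapolation to obtain BPSGE. Their Theorem 2 gives the complexity $\mathcal O(\varepsilon^{-2})$ for weakly convex $h$ and bounded iterates. Their Theorem 3 also takes $\Phi$ semialgebraic and asserts finite length in expectation. It uses an expected Kurdyka–Łojasiewicz (KL) inequality, of a kind that N. Zhang (2026) showed can fail. We do not rely on it.

J. Zhang (2024) removed boundedness for convex $h$, at the price of a factor $L_\varepsilon$ that may grow as $\varepsilon\to0$. In the Euclidean setting, $n+\sqrt n\,\varepsilon^{-2}$ is the optimal dimension-free number of component gradients (Li et al. 2021; Peng, Tang and Jia 2026).

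**Bounds that use dimension or geometry.** For functions with Lipschitz gradient and access to function values, the complexity is $\Theta(\log(1/\varepsilon))$ when $d=1$ (Chewi, Bubeck and Salim 2023). It is already polynomial when $d=2$ (Vavasis 1993; Bubeck and Mikulincer 2020). On the whole space, the exponent 2 is optimal for every fixed $d\ge6$ (arXiv:2612.42959). Higher-order smoothness alone does not remove the barrier for constrained problems (arXiv:2612.32206).

For definable functions with bounded gradient trajectories, gradient descent needs $o(\varepsilon^{-1})$ steps (Josz 2023). KL theory gives linear convergence when the exponent is at most $1/2$ (Attouch and Bolte 2009), but only eventually and with instance-dependent constants. If the defining polynomials are given explicitly, real algebraic algorithms solve (1) globally (Basu, Pollack and Roy 2006). Here they are not given, and we see the problem only through proximal gradient steps.

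| Method | $h$ | Further conditions | Iterations |
|---|---|---|---|
| BPSGE (Wang et al. 2024) | weakly convex | bounded iterates | $\mathcal O(\varepsilon^{-2})$ |
| J. Zhang (2024) | convex | kernel conditioning | $\tilde{\mathcal O}(L_\varepsilon\varepsilon^{-2})$ |
| Bubeck and Mikulincer (2020) | indicator of a cube | fixed $d$ | $\tilde{\mathcal O}(\varepsilon^{-2(d-1)/(d+1)})$ |
| Josz (2023) | zero | definable, bounded trajectories | $o(\varepsilon^{-1})$ |
| **BPGAE (Algorithm 1)** | **nonconvex** | semialgebraic, $f,\psi\in C^3$, fixed $d$ | $\mathcal O(\log(1/\varepsilon))$, **optimal** |

*Table 1: Number of steps or oracle calls needed to reach an $\varepsilon$-stationary point.*

We propose the Bregman proximal gradient method with algebraic extrapolation (BPGAE) and prove three results.

- For semialgebraic data, it finds an $\varepsilon$-stationary point in $\mathcal O(\log(1/\varepsilon))$ iterations, hence with $\mathcal O(n\log(1/\varepsilon))$ component gradients (Theorem 1). The regularizer may be discontinuous, the level sets unbounded and the critical points degenerate.
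- On a bounded domain, $f$ need not be semialgebraic. The complexity is $\varepsilon^{-o(1)}$ for $C^\infty$ functions and polylogarithmic for analytic ones (Corollary 1).
- The logarithmic order is optimal, and the extrapolation rule of BPSGE cannot improve on $\varepsilon^{-2}$ over the same class (Theorem 2).

The improvement is in the dependence on $\varepsilon$. BPGAE uses full gradients and function values, and its constant grows very quickly with $d$. We do not claim that it is practical.

Section 2 fixes terminology, Section 3 states the method, and Section 4 analyzes it. Section 5 treats applications and Section 6 concludes.

## 2 Preliminary

**Definition 1** (Bregman distance). For a differentiable convex $\psi$, let $D_\psi(z,x)=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle$.

**Definition 2** ($\varepsilon$-stationary point). A point $x$ is $\varepsilon$-stationary if $\operatorname{dist}(0,\partial\Phi(x))\le\varepsilon$, where $\partial$ is the limiting subdifferential.

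**Definition 3** (Format). Let $\Lambda\ge2$. A semialgebraic set has *format* $\Lambda$ if it is a Boolean combination of sign conditions on at most $\Lambda$ polynomials of degree at most $\Lambda$. The real coefficients are arbitrary. The format of a function is that of its graph over its domain.

We use three standard facts (Basu, Pollack and Roy 2006, Chapters 5, 11 and 14). The number of variables and the size of each formula are always bounded in terms of $d$.

- **(F1)** A set defined by a first-order formula from sets of format $\Lambda$ has format $\Lambda^{\mathcal O_d(1)}$.
- **(F2)** A set of format $\Lambda$ is a union of $\Lambda^{\mathcal O_d(1)}$ cylindrical cells, each of format $\Lambda^{\mathcal O_d(1)}$. A cell projects to a point or an open interval in the first coordinate, and its fibers are connected.
- **(F3)** Semialgebraic maps do not increase dimension. A set of format $\Lambda$ with empty interior lies in the zero set of a nonzero polynomial of degree at most $\Lambda^2$.

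Degree means total degree. For a polynomial $P$, $\|P\|$ is the largest absolute value of a coefficient. Subscripts on points denote coordinates, and $e_1,\dots,e_d$ is the standard basis.

## 3 Algorithm

**Assumption 1.**
- The functions $f$ and $\psi$ are $C^3$ on $\mathbb R^d$, and $\psi$ is $1$-strongly convex.
- The function $\bar L\psi-f$ is convex for some $\bar L>0$. This is the upper half of smooth adaptability.
- The function $h$ is proper and lower semicontinuous, and $\inf\Phi>-\infty$.

**Assumption 2.** The functions $f,\psi,h$ are semialgebraic of format $\Lambda$. The method does not know $\Lambda$.

Translate coordinates so that the starting point is $0\in\operatorname{dom}h$. Let $\varepsilon\in(0,1]$ and $\Delta\ge\max\{1,\Phi(0)-\inf\Phi\}$. Put

$$\kappa=\frac{\varepsilon^2}{8\Delta},\quad R=\frac{10\Delta}{\varepsilon},\quad \eta=\frac1{\bar L+2},\quad f_\kappa=f+\frac\kappa2\|\cdot\|^2,\quad \chi=\frac\psi\eta-f_\kappa .$$

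Let $\mathcal B=\{x:\|x\|\le R\}$, and let $M\ge R$ bound the operator norms of $\nabla^2\chi$ and $\nabla^3\chi$ on $\mathcal B$.

One **iteration** is one Bregman proximal gradient step from a point $\bar x$, together with its optimal value:

$$F(\bar x):=\min_z\Big\{f_\kappa(\bar x)+\langle\nabla f_\kappa(\bar x),z-\bar x\rangle+h(z)+\frac1\eta D_\psi(z,\bar x)\Big\}-\Phi(0). \tag{2}$$

The method is a rule for choosing the points $\bar x$. It uses a degree $p$ and scales $\sigma$, which always satisfy

$$p\ge\max\{64,d\},\qquad 0<\sigma\le(pM)^{-6}. \tag{3}$$

Write $S_\sigma=\{0,\sigma^5,2\sigma^5,\dots,p^2\sigma^5\}$. Let $\mathcal P$ be the set of real polynomials $P(y,t)$ of degree at most $p$ with $\|P\|=1$. The functions $H$ and $G$ below equal $F$ plus a known linear function, so each evaluation costs one iteration.

---

**Algorithm 1: BPGAE**

1. Set $p=\max\{64,d\}$.
2. Run $\mathrm{Search}(d,F,0,(pM)^{-6})$. If any call aborts, double $p$ and repeat this step.
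3. Take the step (2) from the returned point and output its minimizer $z$.

**Procedure** $\mathrm{Search}(j,H,x,\sigma)$

If $j=0$, return $x$. Otherwise take each $v\in S_\sigma^{j-1}\times\{0\}^{d-j+1}$ in turn. Set $G=H+\langle v,\cdot\rangle$ and $\mathcal H=\emptyset$, and perform the following pass $p^6$ times.

1. If $H(x\pm\sigma e_i)\ge H(x)-\sigma^2$ for all $i\le j$ and both signs, return $x$. Otherwise replace $x$ by a neighbor that violates this inequality.
2. Set $x\leftarrow\mathrm{Search}(j-1,G,x,\sigma^{p^8})$ and add $x$ to the history $\mathcal H$.
3. Set $x\leftarrow\mathrm{Extrapolate}(j,G,x,\mathcal H,\sigma)$.

If every $v$ has been used without returning, abort.

**Procedure** $\mathrm{Extrapolate}(j,G,x,\mathcal H,\sigma)$

1. For each $i\le j$, choose $P_i\in\mathcal P$ minimizing $\max_{u\in\mathcal H}|P_i(G(u),u_i)|$.
2. The *trial points* of a level $y$ are formed as follows. Take each $y'\in y+S_\sigma$ for which no $P_i(y',\cdot)$ is identically zero. Take every $\bar x\in\mathcal B$ such that $\bar x_i$ is the real part of a complex root of $P_i(y',\cdot)$ for $i\le j$, and $\bar x_i=x_i$ for $i>j$. The level is *reached* if some trial point has $G(\bar x)\le y+\sigma^3$.
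3. Set $y_-=-M$ and $y_+=G(x)$. While $y_+-y_->\sigma^3$, test the midpoint. It replaces $y_+$ if it is reached, and $y_-$ otherwise.
4. Return the point with least $G$ among $x$ and all trial points examined.

---

**Remark 1.**
- With degree one, the fit would continue a line through past iterates, as linear extrapolation does. Higher degrees let it follow curved valleys.
- We work in exact arithmetic. Apart from (2), the work consists of linear programs and univariate root finding, with sizes depending only on $p$.
- Several ingredients are classical. The function $F$ is the Bregman forward–backward envelope (Ahookhosh, Themelis and Patrinos 2021). The neighbor test comes from direct search (Kolda, Lewis and Torczon 2003). Extrapolating through partial minimizers goes back to the ravine method (Gelfand and Tsetlin 1961). Fitting an implicit polynomial equation is the idea behind Hermite–Padé approximation. Recursion on curves of slice-wise critical points appears in roadmap algorithms (Canny 1988).

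## 4 Convergence Analysis

Assumptions 1 and 2 and condition (3) hold unless stated otherwise. The appendix contains the proofs.

### 4.1 Descent and Stationarity

We begin with the properties of the envelope.

**Lemma 1.** The minimum in (2) is attained. Let $x\in\mathcal B$, let $z$ be any minimizer for $\bar x=x$, and put $g=\nabla^2\chi(x)(x-z)$.

1. $F(0)\le0$ and $-\Delta\le F(x)\le M^3$. If $F(x)\le1$, then $\|x\|\le R-2$.
2. $\|g\|\le M^3$, and for all $x'\in\mathcal B$,
$$F(x')\le F(x)+\langle g,x'-x\rangle+M^3\|x'-x\|^2. \tag{4}$$
3. If $F(x)\le0$ and $\|g\|\le M^{-2}$, then $z$ is $\varepsilon$-stationary and $\Phi(z)\le\Phi(0)$.

These properties make the output correct for every value of $p$.

**Lemma 2.**

1. In every call of Search, $|H-F|\le1$ and $|G-F|\le1$ on $\mathcal B$. The current point has norm at most $R-2$, and its $H$-value never exceeds the initial one.
2. For fixed $v$, let $u,u'$ be consecutive history points and let $u^+$ be the output of Extrapolate between them. Then $G(u')\le G(u^+)-\sigma^2/2\le G(u)-\sigma^2/2$.
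3. Any output $z$ of Algorithm 1 is $\varepsilon$-stationary and satisfies $\Phi(z)\le\Phi(0)$.

### 4.2 Complexity Analysis

We need two estimates on polynomials and algebraic functions.

**Lemma 3.** Let $P\neq0$ be a polynomial of degree at most $p$ in at most $d+1$ variables, the first of which is $y$. Let $0<\tau\le1$.

1. On the cube where all coordinates have absolute value at most $1/\sigma$, $P$ is $\sigma^{-2p}\|P\|$-Lipschitz for the maximum norm.
2. There is a set $E\subset\mathbb C$ of at most $p$ points such that $\|P(y,\cdot)\|\ge(\sigma\tau)^p\|P\|$ whenever $|y|\le\sigma^{-1}-2$ and $\operatorname{dist}(y,E)\ge\tau$. If $P$ is univariate, $E$ is its set of roots.
3. Given at most $d$ such polynomials and a real $y$ with $|y|\le\sigma^{-1}-3$, some $y'\in y+S_\sigma$ satisfies $\|P(y',\cdot)\|\ge\sigma^{7p}\|P\|$ for all of them.The second estimate makes extrapolation stable. It is a Remez-type inequality of the kind studied by Roytwarf and Yomdin (1997). We prove the form we need.

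**Lemma 4.** Let $w$ be holomorphic on the strip $a<\operatorname{Re}y<b$, where $b-a\le1/\sigma$. Suppose that $\sum_{l=0}^p a_l(y)w(y)^l=0$, with polynomials $a_l$ of degree at most $2p^2$ that are not all zero. Let $J=[a+\sigma^4,b-\sigma^4]$, and let $Y\subset J$ be a $\sigma^3$-separated set of $p^4$ points. Then

$$\max_J|w|\le\sigma^{-p^5}\max_Y|w|.$$

Next we show that, for one of the vectors $v$, all possible history points lie near a few arcs. Fix a call $\mathrm{Search}(j,H,x,\sigma)$ with $j\ge1$, and put $\mu=\sigma^{p^8}$. For $G=H+\langle v,\cdot\rangle$, define

$$X=\{u:\|u\|\le R-2,\ u_i=x_i\text{ for }i>j\},$$
$$Z=\{u\in X: G(u\pm\mu e_i)\ge G(u)-\mu^2\text{ for }i<j\}.$$

Every history point recorded for this $v$ belongs to $Z$.

**Lemma 5.** There is $K=\Lambda^{\mathcal O_d(1)}$ such that, if $p\ge K$, some $v\in S_\sigma^{j-1}\times\{0\}^{d-j+1}$ has the following properties.

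1. There are $Q_1,\dots,Q_j\in\mathcal P$ with $|Q_i(G(u),u_i)|\le\sigma^{p^7}$ for all $u\in Z$.
2. There are a set $W$ of at most $2p^2$ reals and at most $p$ arcs $\gamma:(a,b)\to Z$ with $a,b\in W$ and $G(\gamma(y))=y$. Each $\gamma_i$ extends holomorphically to $a<\operatorname{Re}y<b$ and satisfies there a nonzero polynomial equation $U(y,\gamma_i(y))=0$ of degree at most $p$.
3. If $u\in Z$ and $y=G(u)$ has distance at least $\sigma^3$ from $W$, then some arc is defined at $y$ and satisfies $\max_i|u_i-\gamma_i(y)|\le\sigma^{p^6-7}$.

Once enough history points lie near one arc, the fit predicts the rest of it, and a single bisection reaches its lowest value.

**Lemma 6.** If $p\ge K$, no call of Search aborts.

This yields the main result.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 outputs an $\varepsilon$-stationary point $z$ with $\Phi(z)\le\Phi(0)$ after at most

$$\Lambda^{c}\log M$$

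iterations, where $c$ depends only on $d$. For fixed data, $M$ can be chosen polynomial in $1/\varepsilon$. The method then takes $\mathcal O(\log(2/\varepsilon))$ iterations and $\mathcal O(n\log(2/\varepsilon))$ component evaluations.

The initial gap and the derivative bounds enter only through $\log M$. If the $f_i$ are polynomials of bounded degree, then $\Lambda$ does not depend on $n$.

**Remark 2.** Alternating iterations of Algorithm 1 with those of an independent BPSGE run retains the guarantee of Wang et al. wherever it applies, and that of Theorem 1 wherever it applies. Each iteration count at most doubles.

Because the bound is polynomial in $\Lambda$, it extends to smooth functions by approximation.

**Corollary 1.** Let $\psi$ and $h$ be as in Assumptions 1 and 2, with $\operatorname{dom}h\subset[-1,1]^d$. Let $f$ be any $C^s$ function on $\mathbb R^d$, with $s\ge4$. Applied to an interpolant of $f$, Algorithm 1 finds an $\varepsilon$-stationary point of $\Phi$ in $\mathcal O(\varepsilon^{-c/(s-3)}\log(2/\varepsilon))$ iterations. For real analytic $f$, $\mathcal O(\log^{c+1}(2/\varepsilon))$ iterations suffice.

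### 4.3 Lower Bounds

BPSGE steps from $\bar x^k=x^k+\beta_k(x^k-x^{k-1})$ with stepsize at most $1/\bar L$. Its rule for $\beta_k$ implies $D_\psi(x^k,\bar x^k)\le\delta D_\psi(x^{k-1},x^k)$ for a fixed $\delta<1$.

**Theorem 2.** Let $d=1$, $f=0$, $\psi(x)=x^2/2$, $\bar L=\Delta=1$ and $\varepsilon\le1/400$. There is a family of weakly convex semialgebraic regularizers, with format bounded by an absolute constant, on which Theorem 1 applies with $M=10/\varepsilon$ and the following hold.

1. On some member, BPSGE with exact gradients needs at least $(1-\sqrt\delta)/(4\varepsilon^2)$ iterations to reach an $\varepsilon$-stationary point.
2. Consider any randomized method that sees the minimizers and values of proximal steps, taken from arbitrary points with stepsizes at most $1$. On some member, it needs $\Omega(\log(1/\varepsilon))$ steps in expectation to output an $\varepsilon$-stationary point.

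The same bounds hold for every $d$, by letting $h$ depend only on $x_1$.

## 5 Applications

We report no experiments, but indicate how Theorem 1 applies to the three models of Wang et al. Each has a quartic $f$, a quartic kernel and a semialgebraic $h$. Rescaling the kernel makes it $1$-strongly convex. Below, $A$ is the data matrix.

**Graph regularized nonnegative matrix factorization.** The objective $\frac12\|A-UV\|_F^2+\frac{\mu_0}2\operatorname{Tr}(U^\top LU)$, with $U,V\ge0$ and a graph Laplacian $L$, is nonnegative but not coercive. Theorem 1 applies with no assumption on the iterates.

**Weakly convex regularization.** The objective $\frac12\|A-UV\|_F^2+\lambda_1\|U\|_1-\frac{\lambda_2}2\|U\|_F^2$ is unbounded below, as one sees by taking $V=0$. Theorem 1 applies once $U$ is confined to a box.

**Sparsity constraints.** The indicator of the constraints $\|U_{:,i}\|_0\le s_1$ and $\|V_{j,:}\|_0\le s_2$ is in general not weakly convex. This model therefore lies outside Theorem 2 of Wang et al., but Theorem 1 covers it.

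## 6 Conclusion

For semialgebraic problems of fixed dimension and format, the optimal number of Bregman proximal gradient steps has order $\log(1/\varepsilon)$. Algebraic extrapolation attains it, while the linear rule of BPSGE can require order $\varepsilon^{-2}$. The best dependence on the dimension remains open.

## Appendix: Mathematical Proofs

### Proof of Lemma 1

The function $\chi=(\bar L\psi-f)+2\psi-\frac\kappa2\|\cdot\|^2$ is $1$-strongly convex, and (2) can be rewritten as

$$F(x)=\min_z\Big\{\Phi(z)-\Phi(0)+\frac\kappa2\|z\|^2+D_\chi(z,x)\Big\}. \tag{5}$$

The expression in braces is lower semicontinuous and coercive in $z$, so the minimum is attained.

(1) Taking $z=0$ gives $F(0)\le0$ and $F(x)\le MR^2/2\le M^3/2$. Also,

$$F(x)\ge-\Delta+\frac\kappa2\|z\|^2+\frac12\|z-x\|^2\ge-\Delta+\frac\kappa4\|x\|^2.$$

Hence $F(x)\le1$ implies $\|x\|\le8\Delta/\varepsilon\le R-2$.

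(2) The same bounds give $\|z-x\|\le M^2$, so $\|g\|\le M^3$. The map $x'\mapsto D_\chi(z,x')$ has gradient $\nabla^2\chi(x')(x'-z)$. On $\mathcal B$ its Hessian has norm at most $M+M(M^2+2M)\le2M^3$. Using this $z$ in (5) at the point $x'$ gives (4).

(3) We have $\|x-z\|\le\|g\|\le M^{-2}$, so $z\in\mathcal B$. Optimality in (5) gives

$$\nabla\chi(x)-\nabla\chi(z)-\kappa z\in\partial\Phi(z).$$

Since $F(x)\le0$, we have $\Phi(z)+\frac\kappa2\|z\|^2\le\Phi(0)$. Thus $\kappa\|z\|\le\sqrt{2\kappa\Delta}=\varepsilon/2$, and the subgradient has norm at most $1/M+\varepsilon/2\le\varepsilon$. ∎

### Proof of Lemma 2

(1) By (3), $\|v\|\le\sqrt d\,p^2\sigma^5\le\sigma^4$, so $|\langle v,\cdot\rangle|\le\sigma^3$ on $\mathcal B$. At most $d$ such terms are added to $F$. Hence every $H$ and $G$ is within $1/(2d)$ of $F$ on $\mathcal B$.

We argue by induction along the execution. Step 1 of a pass lowers $H$ by more than $\sigma^2$. Steps 2 and 3 return points of $\mathcal B$ and do not raise $G$, so together they raise $H$ by at most $2\sigma^3$. Thus $H$ stays at or below its initial value in the call, and $F$ exceeds its initial value by at most $1/d$.

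There are at most $d$ nested calls with $j\ge1$, and $F(0)\le0$. So $F\le1$ at every current point. By Lemma 1(1), that point has norm at most $R-2$, and its neighbors lie in $\mathcal B$. This closes the induction.

(2) Step 1 lowers $G$ by at least $\sigma^2-\sigma\|v\|\ge\sigma^2/2$, and the other steps do not raise it.

(3) The point $x$ returned by the outermost call has $F(x)\le0$ and passes the neighbor test in every coordinate. Applying (4) with $x'=x\pm\sigma e_i$ gives $|g_i|\le(M^3+1)\sigma$. By (3), $\|g\|\le M^{-2}$, and Lemma 1(3) applies. ∎

### Proof of Lemma 3

(1) There are at most $(d+2)^p\le\sigma^{-p}$ monomials. Each has Lipschitz constant at most $p\sigma^{1-p}\le\sigma^{-p}$.

(2) View $P$ as a polynomial in the other variables, and choose a coefficient $a(y)$ with $\|a\|=\|P\|$. Write $a(y)=a_*\prod_k(y-\zeta_k)$ and let $E=\{\zeta_k\}$. Under the stated conditions,

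$$1+|\zeta_k|\le1+|y|+|y-\zeta_k|\le\frac{|y-\zeta_k|}{\sigma\tau}.$$

Therefore $\|P\|\le|a_*|\prod_k(1+|\zeta_k|)\le(\sigma\tau)^{-p}|a(y)|$.

(3) The sets $E$ contain at most $dp\le p^2$ points in total. Each such point is within $\sigma^6$ of at most one of the $p^2+1$ elements of $y+S_\sigma$. Apply (2) with $\tau=\sigma^6$ at a remaining element. ∎

### Proof of Lemma 4

We may assume $w\not\equiv0$. After dividing the equation by a power of $w$, we may also assume $a_0\not\equiv0$. The nonzero polynomials $a_l$ have at most $2p^2(p+1)<p^4$ zeros in total.

By (3), we can choose $\alpha\in(a,a+\sigma^4)$, $\beta\in(b-\sigma^4,b)$ and $y_0\in Y$ at distance at least $\sigma^6$ from the real parts of all these zeros. We can also choose $\theta\in(0,1)$ at distance at least $\sigma^6$ from the absolute values of their imaginary parts.

Let $\Gamma$ be the boundary of the rectangle $[\alpha,\beta]+\mathrm i[-\theta,\theta]$, together with the segment from $y_0$ to $y_0+\mathrm i\theta$. It is connected, has diameter at most $2/\sigma$, and stays at distance at least $\sigma^6$ from every zero $\zeta$. So for $y,y'\in\Gamma$,

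$$\frac{|y-\zeta|}{|y'-\zeta|}\le1+2\sigma^{-7}\le\sigma^{-8}.$$

Put $\lambda=\log(1/\sigma)$. For every nonzero $a_l$, the function $\log|a_l|$ varies by at most $16p^2\lambda$ on $\Gamma$.

At a point of $\Gamma$, let $a_kw^k$ and $a_lw^l$ be the two terms of largest modulus. The terms sum to zero and $a_0\ne0$ there. Hence both are nonzero, and their moduli differ by a factor of at most $p$. In particular $w\ne0$, and

$$\Big|\log|w|-\frac{\log|a_l|-\log|a_k|}{k-l}\Big|\le\log p\le\lambda.$$

There are at most $p^2$ pairs $\{k,l\}$. The values of $\log|w|$ on $\Gamma$ therefore lie in at most $p^2$ intervals, each of length at most $33p^2\lambda$. These values form a connected set, so they vary by at most $33p^4\lambda\le p^5\lambda$.

Thus $|w|\le\sigma^{-p^5}|w(y_0)|$ on $\Gamma$. The maximum principle extends this bound to the rectangle, which contains $J$. ∎

### Proof of Lemma 5

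The numbers $\sigma,\mu,\kappa,R,\eta$, the linear terms and the fixed coordinates enter the formulas below only as real coefficients. All formats, degrees and counts obtained from (F1)–(F3) are therefore bounded by one number $K=\Lambda^{\mathcal O_d(1)}$, independent of $p$. Assume $p\ge K$.

(1) For $u\in X$, take the lexicographically least minimizer in (2) at $\bar x=u$. It exists because the set of minimizers is compact. Let $g(u)$ be the corresponding vector from Lemma 1 plus the gradient of the linear function $H-F$. Then $g$ is semialgebraic, and (4) holds for $H$ and $g(u)$.

Put $\omega(u)=-(g_1(u),\dots,g_{j-1}(u))$. We identify vectors in $\mathbb R^{j-1}$ with their extensions by zeros. For each $i\le j$, consider the map

$$u\longmapsto\big(\omega(u),\ H(u)+\langle\omega(u),u\rangle,\ u_i\big)\in\mathbb R^{j+1}. \tag{6}$$

Since $\dim X\le j$, its image has empty interior. By (F1) and (F3), the image lies in the zero set of a polynomial $\tilde Q_i$ of degree at most $p$ with $\|\tilde Q_i\|=1$. These polynomials do not depend on $v$.

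Apply Lemma 3(3) successively to the first $j-1$ variables. This gives $v\in S_\sigma^{j-1}$ with

$$\|\tilde Q_i(v,\cdot,\cdot)\|\ge\sigma^{7pd}\qquad(i\le j).$$

Fix this $v$, and let $Q_i\in\mathcal P$ be $\tilde Q_i(v,\cdot,\cdot)$ divided by its norm.

Let $u\in Z$. The definition of $Z$ and (4) give $|v_k-\omega_k(u)|\le(M^3+1)\mu$ for $k<j$. So the point (6) is within $\mu/\sigma$ of $(v,G(u),u_i)$ in the maximum norm. Both points lie in the cube of Lemma 3(1). Hence

$$|Q_i(G(u),u_i)|\le\sigma^{-7pd}\,\sigma^{-2p}\,\mu/\sigma\le\sigma^{p^7}.$$

(2) Apply (F2) to the bounded set $\{(G(u),u):u\in Z\}$. In each cell lying over an open interval, choose a continuous section $y\mapsto(y,\gamma(y))$ one coordinate at a time. Take the function value on a graph and the midpoint on a band. By (F1), these sections have format $\Lambda^{\mathcal O_d(1)}$.

By (F3), each $\gamma_i$ satisfies a nonzero polynomial equation $U(y,\gamma_i(y))=0$. We take $U(y,t)$ squarefree, so its leading coefficient and discriminant with respect to $t$ are nonzero polynomials in $y$. Cut the interval at the real parts of all their complex zeros, for all $i$.

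The vertical strip over each resulting interval is simply connected and contains none of these zeros. On it, the roots of $U(y,\cdot)$ are holomorphic functions that never coincide. By continuity, $\gamma_i$ is the restriction of one of them. The restricted sections are our arcs, and there are at most $K$ of them.

Let $W$ consist of the endpoints of these intervals, the first coordinates of the cells lying over points, and the real parts of the sets $E$ that Lemma 3(2) assigns to $Q_1,\dots,Q_j$. Then $|W|\le K+dp\le2p^2$.

(3) The point $(y,u)$ lies in a cell over an open interval, and one of that cell's arcs $\gamma$ is defined at $y$. By the choice of $W$ and Lemma 3(2), $\|Q_i(y,\cdot)\|\ge\sigma^{4p}$.

Put $\tau=\sigma^{p^6-6}$. For every $u'$ in the fiber of the cell over $y$, part (1) gives

$$|Q_i(y,u_i')|\le\sigma^{p^7}<(\sigma\tau)^p\|Q_i(y,\cdot)\|.$$

By the univariate case of Lemma 3(2), $u_i'$ is within $\tau$ of one of the at most $p$ roots of $Q_i(y,\cdot)$. The fiber is connected, so its $i$th coordinate ranges over an interval of length at most $2p\tau\le\sigma^{p^6-7}$. The fiber contains both $u$ and $\gamma(y)$. ∎

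### Proof of Lemma 6

We use induction on $j$. Calls with $j=0$ return at once. Consider a call with $j\ge1$ whose subcalls all return. Unless it returns earlier, it arrives at the vector $v$ of Lemma 5. We show that it records fewer than $p^6$ history points for this $v$.

By Lemma 2(2), the $G$-values of these points are $\sigma^2/2$-separated. At most $2p^2$ of them are therefore at distance less than $\sigma^3$ from $W$. Assign every other history point to an arc as in Lemma 5(3). It suffices to show that no arc receives more than $p^4$ points, since $p\cdot p^4+2p^2<p^6$.

Suppose that an arc $\gamma:(a,b)\to Z$ has just received its $p^4$th point $x$. Let $Y\subset[a+\sigma^3,b-\sigma^3]$ be the set of values of its assigned points. Consider the call of Extrapolate that follows.

*The fitted polynomials are small along the arc.* The polynomial $Q_i$ is feasible in the fit, so $|P_i(G(u),u_i)|\le\sigma^{p^7}$ for all $u\in\mathcal H$. Put $w_i(y)=P_i(y,\gamma_i(y))$. Lemmas 3(1) and 5(3) give

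$$\max_Y|w_i|\le\sigma^{p^7}+\sigma^{-2p}\sigma^{p^6-7}\le\sigma^{2p^5}.$$

The function $w_i$ is holomorphic on the strip over $(a,b)$, and it is a root of the resultant

$$\operatorname{Res}_t\big(U(y,t),\,w-P_i(y,t)\big).$$

This resultant has degree at most $p$ in $w$ and at most $2p^2$ in $y$. It is nonzero, because its leading coefficient in $w$ is, up to sign, a power of the leading coefficient of $U$ in $t$. Also $b-a\le2(M^3+1)\le1/\sigma$. Lemma 4 now gives

$$|P_i(y,\gamma_i(y))|\le\sigma^{p^5}\qquad\text{for }y\in[a+\sigma^4,b-\sigma^4],\ i\le j. \tag{7}$$

*Every level $y\in[a+\sigma^3,G(x)]$ is reached.* By Lemma 3(3), some $y'\in y+S_\sigma\subset[y,y+\sigma^4]$ has $\|P_i(y',\cdot)\|\ge\sigma^{7p}$ for all $i\le j$. By (7) and Lemma 3(2) with $\tau=\sigma^5$, each $P_i(y',\cdot)$ has a root within $\sigma^5$ of $\gamma_i(y')$.

The real parts of these roots define a point $\bar x$ within $\sqrt d\,\sigma^5$ of $\gamma(y')$. It lies in $\mathcal B$, so it is a trial point. By (3) and (4),

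$$G(\bar x)\le G(\gamma(y'))+\sigma^4=y'+\sigma^4\le y+\sigma^3.$$

*The method leaves the arc.* At the end of the bisection, $y_-$ is either $-M\le a$ or an unreached level below $G(x)$. In both cases $y_-<a+\sigma^3$. Throughout the bisection, the best point found has value at most $y_++\sigma^3$. The returned point therefore has value at most $a+3\sigma^3$.

By Lemma 2(2), every later history point for this $v$ has value at most $a+3\sigma^3-\sigma^2/2<a$. None of them is assigned to $\gamma$. ∎

### Proof of Theorem 1

Lemma 2(3) gives correctness. By Lemma 6, the algorithm stops with $p\le\max\{64,d,2K\}$.

Fix $p$. A call of Search performs at most $(p^2+1)^{d-1}p^6$ passes, and each pass makes one recursive call. An attempt therefore contains $p^{\mathcal O(d^2)}$ passes in total.

Apart from its recursive call, a pass uses $\mathcal O(d)$ evaluations for the neighbor test and examines $\mathcal O(\log(1/\sigma))$ levels. Each level has at most $(p^2+1)p^d$ trial points. Every scale satisfies $\log(1/\sigma)\le6p^{8d}\log(pM)$. So an attempt costs $p^{\mathcal O(d^2)}\log M$ iterations, whether or not it aborts. Summing over the values of $p$ gives $\Lambda^c\log M$.

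Finally, the maximum of the second and third partial derivatives of $f$ and $\psi$, in absolute value, over the ball of radius $r$ is a finite semialgebraic function of $r$. It therefore grows at most polynomially. Since $R=10\Delta/\varepsilon$, we can choose $M$ polynomial in $1/\varepsilon$. ∎

### Proof of Corollary 1

Let $q_m$ be the tensor Chebyshev interpolant of $f$ on $[-3,3]^d$, of degree $m$ in each variable. Jackson's theorem gives best uniform approximation error $\mathcal O(m^{-s})$, and the Lebesgue constant is $\mathcal O(\log^dm)$. Hence $\|f-q_m\|_\infty=\mathcal O(m^{1-s})$.

Markov's inequality bounds the gradient of a polynomial of this degree by $\mathcal O(m^2)$ times its supremum. Applying it to $q_{2^{k+1}m}-q_{2^km}$ and summing over $k\ge0$ gives $\|\nabla f-\nabla q_m\|_\infty=\mathcal O(m^{3-s})$. This error is at most $\varepsilon/2$ for some $m=\mathcal O(\varepsilon^{-1/(s-3)})$. For analytic $f$ the errors decay geometrically, and $m=\mathcal O(\log(2/\varepsilon))$ suffices.

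Let $\tilde f$ be $q_m$ times a fixed piecewise polynomial $C^3$ cutoff that equals $1$ on $[-2,2]^d$ and vanishes outside $[-3,3]^d$. Then $\tilde f$ has format $\mathcal O(m)$. By Markov's inequality, its derivatives up to order three are $\mathcal O(m^6)$. The function $h$ is bounded below, being lower semicontinuous with bounded domain.

So $\tilde f+h$ satisfies Assumptions 1 and 2, with $\Delta=\mathcal O(1)$ and with $\bar L$ and $M$ polynomial in $1/\varepsilon$. Apply Theorem 1 with accuracy $\varepsilon/2$. The output lies in $\operatorname{dom}h$, where $\|\nabla f-\nabla\tilde f\|\le\varepsilon/2$, so it is $\varepsilon$-stationary for $\Phi$. ∎

### Proof of Theorem 2

(1) Take $h(x)=2\varepsilon|x-a|$ with $a=1/(2\varepsilon)$. Its only $\varepsilon$-stationary point is $a$. A proximal step moves a point by at most $2\varepsilon$, so

$$|x^{k+1}-x^k|\le\sqrt\delta\,|x^k-x^{k-1}|+2\varepsilon.$$

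Starting from $x^{-1}=x^0=0$, every increment is at most $2\varepsilon/(1-\sqrt\delta)$. Reaching $a$ takes the stated number of iterations.

(2) Let $\phi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put $N=\lfloor1/(40\varepsilon)\rfloor$ and

$$h_a(x)=2\varepsilon x\,\big(2\phi(x-a)-1\big),\qquad a\in\{10,20,\dots,10N\}.$$

This function equals $-2\varepsilon x$ for $x\le a$ and $2\varepsilon x$ for $x\ge a+1$. In between, its absolute value is at most $1$. It has a $13$-Lipschitz derivative and initial gap at most $1$, and all its $\varepsilon$-stationary points lie in $[a,a+1]$.

A minimizer $z$ of a proximal step from $\bar x$ satisfies

$$\tfrac12|z-\bar x|^2\le h_a(\bar x)-h_a(z)\le2\varepsilon|z-\bar x|+2,$$

so $|z-\bar x|\le3$. Hence, if $\bar x\notin[a-4,a+5]$, the answer depends on $a$ only through the side on which $\bar x$ lies. These $N$ intervals are disjoint.

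Consider a deterministic method that takes at most $q$ steps. Until it queries the interval belonging to $a$, it follows a binary tree of depth at most $q$. Each internal node queries the interval of at most one $a$, and each leaf gives a correct output for at most one $a$. The method therefore succeeds for at most $2^{q+1}$ values of $a$.

Take $q=\lfloor\log_2N\rfloor-2$ and choose $a$ uniformly. Conditioning on its random choices shows that a randomized method succeeds within $q$ steps with probability at most $1/2$. For some $a$, its expected number of steps is thus at least $q/2=\Omega(\log(1/\varepsilon))$. ∎
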